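# On the Number of Optimal Symmetric Fix-Free Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric fix-free code is a prefix condition code made of palindromes. Computer searches have found remarkably few optimal length sequences for these codes, but have left their rate of growth open. We show that the number of optimal length sequences of binary symmetric fix-free codes with $n$ codewords is $2^{(9/14+o(1))(\log_2 n)^2}$. The same formula gives the number of dominant length sequences, and the size of the smallest table that contains an optimal code for every source on $n$ symbols. We also settle two questions of Tabatabaei Yazdi and Savari. For all sufficiently large $n$ some dominant sequence is optimal for no source, and their conjectured rule for pruning the search for optimal codes is valid.

## 1. Introduction

The separation of source coding from channel coding [1] is justified only when delay is unlimited. With limited delay the source decoder has to cope with errors, and it helps if a message can be parsed from either end. A *fix-free* code permits this, because no codeword is a prefix or a suffix of another. Takishima, Wada and Murakami [2] singled out the *symmetric* fix-free codes, whose codewords are palindromes. These need only one decoding table, and they perform well in joint source-channel decoding [3].

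Heuristic constructions of symmetric fix-free codes appear in [2], [4], and an exact search for a given source appears in [5]. The papers [6], [7] treat all sources at once by listing every length sequence that could be optimal. For $n=30$ codewords their list has 46 entries, whereas Huffman codes have 5,855,833 length sequences. This suggests storing all optimal codes in a table. Motivated by this observation and by the imbalance lattice of Parker and Ram [9], Tabatabaei Yazdi and Savari [8] showed how to generate every optimal code from $\{0,11,101,1001,\dots\}$ by repeating one replacement operation.

The cost of this approach depends on how fast the list grows. For Huffman codes the answer, about $0.14185\cdot1.79415^n$, goes back to Boyd; see [10]. For symmetric fix-free codes we know of no published subexponential upper bound or superpolynomial lower bound. Our main result determines the growth.

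Logarithms are binary. A *source* is a vector of $n$ positive probabilities, and the *length sequence* of a code lists its codeword lengths in nondecreasing order. A sequence $(l_i)$ *dominates* $(l_i')$ if $\sum_{j\le i}l_j\le\sum_{j\le i}l'_j$ for every $i$. Among the length sequences of binary symmetric fix-free codes with $n$ codewords, let

- $o_n$ count the *optimal* ones, which minimize the expected length for some source;
- $u_n$ count those which are the only optimal sequence for some source;
- $d_n$ count the *dominant* ones, which are dominated by no other.

Clearly $u_n\le o_n$, and summation by parts gives $u_n\le d_n$.

**Theorem 1.** *As $n\to\infty$, each of $u_n$, $o_n$ and $d_n$ equals $2^{(9/14+o(1))\log^2n}$.*

A table that serves every source needs at least $u_n$ entries, and $o_n$ entries suffice. Its minimum size is therefore superpolynomial but far below exponential. The saving is due to symmetry: we show in the appendix that general fix-free codes need a table of exponential size. The lower bound in Theorem 1 is asymptotic and says nothing about the values of $n$ reached by computer.

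We prove Theorem 1 in Section 3. Section 4 answers two questions from [8]. The first asks whether every dominant code is optimal, and we show that this fails for all sufficiently large $n$. The second is Conjecture 18 of [8], by which the search may skip any replacement that does not reduce the sum of the codeword lengths. We prove this conjecture.

Counting the palindromes excluded by a codeword is a familiar step [2], [4], and our description of a word by its self-overlaps follows Guibas and Odlyzko [11]. We also use a standard supporting-line certificate of optimality, a small Prouhet–Tarry–Escott identity, and the theorem of Fine and Wilf [12].

## 2. Preliminaries

Outside the appendix, a *code* is a finite binary symmetric fix-free code. We call it optimal or dominant if its length sequence is. Palindromes are nonempty, $x^+=\max\{x,0\}$, and $N=\log n$.

If a palindrome $\sigma$ is a proper prefix of a palindrome $\tau$, then $\sigma$ is an *ancestor* of $\tau$ and $\tau$ is a *descendant* of $\sigma$. The longest ancestor of a palindrome is its *parent*, and $\mathcal N(\sigma)$ denotes the set of *children* of $\sigma$. The palindromes thus form a forest with roots $0$ and $1$, and a code is a set in which no word is an ancestor of another. The children of $1$ are the words
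$$\alpha_a=10^{a-2}1,\qquad a\ge2,$$
and the children of $0$ are their complements.

Let $B(\sigma)$ be the set of lengths of the ancestors of $\sigma$. A prefix of a palindrome is a palindrome exactly when it is also a suffix. Hence for $0<b<|\sigma|$ we have $b\in B(\sigma)$ if and only if $\sigma$ has period $|\sigma|-b$.

**Lemma 2.** *Let $\sigma$ be a palindrome of length $k$, and let $\ell>k$.*

*(a) If $\ell\ge2k-1$, then $\sigma$ has $2^{\lceil\ell/2\rceil-k}$ descendants of length $\ell$. If $\ell<2k$, it has one such descendant when $2k-\ell\in B(\sigma)$ and none otherwise.*

*(b) The tree below $\sigma$, with vertices labeled by their lengths, is determined up to isomorphism by $k$ and $B(\sigma)$.*

*Proof:* The first $\lceil\ell/2\rceil$ letters of a palindrome are arbitrary and determine it. If $\ell<2k$, a descendant consists of two copies of $\sigma$ overlapping in $2k-\ell$ letters, and any such word is a palindrome. This proves (a).

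The children of length $\ell$ are the descendants of that length which do not descend from a shorter child. Every child $\tau$ has $B(\tau)=B(\sigma)\cup\{k\}$. So (a) and induction on $\ell$ determine the number of children of each length. Repeating this at each child proves (b). ∎

In particular, if $\sigma$ has parent $\mu$, then its shortest descendant has length $2|\sigma|-|\mu|$.

**Lemma 3.** *(a) For $0\le t\le p\le\ell$ and $p\ge1$, at most $2^{(p-t)/2+1}$ palindromes of length $\ell$ have period $p$ and a prescribed prefix of length $t$.*

*Now let $x$ be a word of length $t\ge1$, let $\ell\ge2t$, and consider the $M=2^{\lceil\ell/2\rceil-t}$ palindromes of length $\ell$ that begin with $x$.*

*(b) At most $t+O(\sqrt M)$ of them have an ancestor longer than $\ell/2$.*

*(c) Suppose every palindrome with $x$ as a proper prefix has length at least $t+6$. Then at least $M/2-t-O(\sqrt M)$ of them have no ancestor longer than $t$.*

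*The implied constants are absolute.*

*Proof:* A word in (a) is a function on $\mathbb Z/p\mathbb Z$ that is invariant under $i\mapsto\ell+1-i$. This involution has at most $p/2+1$ orbits, and the prefix prescribes the value on at least $t/2$ of them.

A word in (b) has a period $p<\ell/2$. Each $p<t$ allows at most one word, and we sum (a) over the remaining $p$.

For (c), at most $2^{i/2}$ palindromes of length $t+i$ begin with $x$. If $t+i\le\ell/2$, each has $2^{-i}M$ descendants of length $\ell$. Since $\sum_{i\ge6}2^{-i/2}<1/2$, the claim follows from (b). ∎

Taking $t=1$ in (b) shows that only $O(2^{\ell/4})$ palindromes of length $\ell$ have an ancestor longer than $\ell/2$.

For a set $C$ of words and an integer $\lambda$, define
$$\Phi_C(\lambda)=\sum_{w\in C}(\lambda-|w|)^+ .$$
If $C$ has length sequence $(l_i)$, then
$$\Phi_C(\lambda)=\max_{0\le i\le n}\Big(i\lambda-\sum_{j\le i}l_j\Big),\qquad \sum_{j\le i}l_j=\max_\lambda\big(i\lambda-\Phi_C(\lambda)\big).$$
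So for codes of equal size, $C'$ dominates $C$ if and only if $\Phi_{C'}\ge\Phi_C$.

Call a code *tight* if no replacement of one codeword by a shorter palindrome gives a code of the same size. Optimal codes and dominant codes are tight. Let $T(C)$ be the set of ancestors of the codewords of $C$. A tight code with maximum length $L$ has two properties.

**(T1)** Every palindrome shorter than $L$ lies in $C$, lies in $T(C)$, or descends from a codeword. Otherwise it could replace a longest codeword.

**(T2)** Every word of $T(C)$ is an ancestor of at least two codewords. Otherwise it could replace the only one.

Let $n_\ell$ and $t_\ell$ count the words of length $\ell$ in $C$ and in $T(C)$. Let $e_\ell$ count the palindromes of length $\ell$ that descend from a codeword longer than $\lceil\ell/2\rceil$. By (T1) and Lemma 2,
$$n_\ell+t_\ell+e_\ell=2^{\lceil\ell/2\rceil}\Big(1-\sum_{k\le\lceil\ell/2\rceil}n_k2^{-k}\Big),\qquad 2\le\ell<L. \tag{1}$$
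For an arbitrary code and any $\ell\ge2$, the left side is at most the right side.

## 3. Counting Optimal Symmetric Fix-Free Codes

Theorem 1 follows from Theorems 4 and 6. We begin with the upper bound.

**Theorem 4.** *The tight codes with $n$ codewords have at most $2^{(9/14)N^2+O(N)}$ different length sequences.*

*Proof:* Let $C$ be tight with maximum length $L$, and put $T=T(C)$. By (1), the length sequence is determined by $n$, $L$, $n_1$ and the numbers $t_\ell+e_\ell$ for $2\le\ell<L$. We bound the range of each.

If $T\subseteq\{0,1\}$, then by (T1) the length sequence is determined by $T$ and $n$. Otherwise let $s$ be the smallest length greater than one that occurs in $T$. After complementing $C$ if necessary, $\alpha_s\in T$. By (T1) the words $\alpha_2,\dots,\alpha_{s-1}$ are codewords, so $s\le n+2$.

We first show that
$$L\le2s+2N+O(1). \tag{2}$$
Let $x=\alpha_s$ if $s\ge7$, let $x=\alpha_s0^711$ if $3\le s\le6$, and let $x=110^710$ if $s=2$. In each case $\alpha_s$ is the longest palindromic prefix of $x$. Also $x$ satisfies the hypothesis of Lemma 3(c). In the first case this follows from Lemma 2. In the other two, $x$ has no palindromic suffix longer than three, so a palindrome beginning with $x$ has length at least $2|x|-3$.

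We may assume $L-1\ge2|x|$. Lemma 3(c) then gives at least $M/2-|x|-O(\sqrt M)$ children of $\alpha_s$ of length $L-1$, where $M=2^{\lceil(L-1)/2\rceil-|x|}$. By (T1) each is a prefix of a codeword, so there are at most $n$ of them. Hence $M=O(n)$, which proves (2).

Write $\ell=2s+z$. Every word of $T$ of length at least two begins with $10^{s-2}$ or $01^{s-2}$. Therefore
$$t_\ell\le2\quad(z\le-2),\qquad t_\ell=O(2^{z/2})\quad(z\ge-1). \tag{3}$$
Let $r_\ell$ count the palindromes of length $\ell$ that have one of these two prefixes and a period $p<\ell/2$. The prefix forces $p\ge s-1$. So $r_\ell=0$ for $z\le-2$, and Lemma 3(a) gives $r_\ell=O(2^{z/4})$.

A word counted by $e_\ell$ descends from a codeword of some length $k$ with $2k-\ell\ge2$. That codeword has an ancestor of length $2k-\ell$, which lies in $T$. The word also has period $\ell-k<\ell/2$. Thus $e_\ell\le r_\ell$.

Next let $\sigma\in T$ have length $\ell>L/2$. By (T2) and Lemma 2, the set $B(\sigma)$ contains two numbers $b>b'\ge2\ell-L$, and necessarily $b\ge s$. At most $r_\ell$ such words have $b>\ell/2$. If $b\le\ell/2$, then $z\ge0$, and the ancestor of length $b$ has period $b-b'$. By Lemma 3(a) and (2), the number of these words is at most
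$$\sum_{b>b'\ge2\ell-L}2^{(b-b')/2+1}\,2^{\lceil\ell/2\rceil-b}=O(2^{L-3\ell/2})=O(2^{2N-3z/2}). \tag{4}$$

It follows that for $2\le\ell\le2s-2$ we have $t_\ell+e_\ell=0$ unless $s\le\ell\le L/2$. By (2) and (3), these lengths contribute $2^{O(N)}$ possibilities.

For $-1\le z\le2N+O(1)$ we obtain $t_\ell+e_\ell=O(2^{h(z)})$, where
$$h(z)=\begin{cases}z/2,&z\le N,\\ 2N-3z/2,&N\le z\le8N/7,\\ z/4,&z\ge8N/7.\end{cases}$$
Here we use (3) when $z\le N+O(1)$, a range that includes all $\ell\le L/2$, and we use (4) otherwise. Finally,
$$\sum_zh(z)=\Big(\frac14+\frac{11}{196}+\frac{33}{98}\Big)N^2+O(N)=\frac9{14}N^2+O(N),$$
and $s$, $L$ and $n_1$ have $2^{O(N)}$ possible values. ∎

For the lower bound we must realize nearly all of this freedom with optimal codes. Given numbers $v_1,v_2,\dots$, define the *weight* of a code $C$ to be $\sum_{w\in C}v_{|w|}$.

**Lemma 5.** *Suppose that $v_\ell=0$ for $\ell\ge L$ and that*
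$$v_{\ell-1}+v_{\ell+1}>2v_\ell\qquad(2\le\ell\le L). \tag{5}$$
*Let $C$ have maximum weight among codes of all sizes, and let its lengths $l_1,\dots,l_n$ be at most $L$. Then its length sequence is the only optimal one for some source.*

*Proof:* Choose $p_i$ with $v_{l_i}-v_{l_i+1}<p_i<v_{l_i-1}-v_{l_i}$, omitting the upper bound if $l_i=1$. Then $p_i>0$, and convexity gives $p_i(\ell-l_i)>v_{l_i}-v_\ell$ for every $\ell\ne l_i$. If $l_1',\dots,l_n'$ are the lengths of any code, in any order, then
$$\sum_ip_i(l_i'-l_i)\ge\sum_iv_{l_i}-\sum_iv_{l_i'}\ge0 .$$
The first inequality is strict unless $l_i'=l_i$ for all $i$. Normalizing the $p_i$ gives the source. ∎

We will choose the weights so that many palindromes are worth exactly as much as the best set of their descendants. Each of these palindromes can then be kept or replaced independently of the others.

**Theorem 6.** *As $n\to\infty$, $u_n\ge2^{(9/14-o(1))N^2}$.*

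*Proof:* Fix an integer $m\ge20$; implied constants may depend on $m$. Let $L$ be a large integer and let $c\in\{1,7/8\}$. Both will be chosen from $n$ in Step 5. Put
$$q_\ell=\big((L-\ell)^+\big)^2,\qquad \Lambda=\sum_{\ell\ge1}2^{\lceil\ell/2\rceil}q_\ell=\Theta(2^{L/2}),$$
$$K=\lfloor L/2-L/m\rfloor,\qquad J=\lfloor4L/7\rfloor .$$

*Step 1: two families of parents.* The triples
$$(3,309,798),\qquad(17,287,806),\qquad(23,278,809) \tag{6}$$
all have sum $1110$ and sum of squares $732294$. For each triple $(a,b,b')$ form the palindromes $\omega=\alpha_a1^{b-2a}\alpha_a$ and $\beta=\omega1^{b'-2b}\omega$. Call the three resulting words $\beta_0,\beta_1,\beta_2$, in the order of (6).

A palindromic prefix of $\beta$ other than $1$ ends in $01$, which leaves four candidates. The third is not a palindrome, because $b-2a\ne b'-2b$. So every child $\sigma$ of $\beta$ has $B(\sigma)=\{1,a,b,b'\}$.

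The second family is periodic. Let $W=\lfloor L/(14m)\rfloor-1$ and $j_i=J-iW$ for $0\le i\le m$, so that $j_m>L/2$. For $1\le i\le m$ let $\delta_i=\lfloor L^{1-i/(m+1)}\rfloor$. Let $\rho_i$ be the longest word of the form $(01^{\delta_i-1})^r0$ whose length is at most $2j_{i-1}-L$. Every child $\sigma$ of $\rho_i$ has
$$B(\sigma)=Z_i:=\{1,\ 1+\delta_i,\ 1+2\delta_i,\ \dots,\ |\rho_i|\}.$$
The set $Z=\bigcup_iZ_i$ lies in $[1,L/7]$ and has $o(L)$ elements. Define the following sets of integers:
$$I=[L/m,K]\setminus Z,$$
$$I'=\{k\in[2L/7+1000,\,K]:|3k-L|>2000\}\subseteq I,$$
$$J_i=[j_i,\ j_{i-1}-W/m]\qquad(1\le i\le m).$$

By a *class* we mean one of the following sets:

- the children of $\beta_0$ of a given length $k\in I$;
- the children of $\beta_r$ of a given length $k\in I'$, for a given $r\in\{1,2\}$;
- the children of $\rho_i$ of a given length $j\in J_i$.

Lemma 3(c) applies to every $\beta_r$ and $\rho_i$. A class of one of the first two kinds therefore has at least $2^{k/2-O(1)}$ words. Since $|\rho_i|\le2j+2W-L$ for $j\in J_i$, a class of the third kind has at least $2^{L-3j/2-2W-O(1)}$ words.

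*Step 2: the weights.* Let $f_i(\ell)=\sum_{b\in Z_i}q_{2\ell-b}$. This function is convex, and it is strictly convex wherever it is positive. It is $O(L^3/\delta_i)$, and it vanishes for $\ell\ge j_{i-1}$. Set
$$v_\ell=\max\{q_\ell,\ \Lambda2^{-\ell}-1,\ f_1(\ell),\dots,f_m(\ell)\}\qquad(\ell>K). \tag{7}$$
Thus $v_\ell=q_\ell$ for $\ell\ge J$.

Let $E(\sigma)$ be the largest weight of a code consisting of descendants of $\sigma$. Then
$$E(\sigma)=\sum_{\tau\in\mathcal N(\sigma)}\max\{v_{|\tau|},E(\tau)\}. \tag{8}$$
This number involves only the $v_\ell$ with $\ell>|\sigma|$. By Lemma 2(b), it depends on $\sigma$ only through $|\sigma|$ and $B(\sigma)$. We may therefore define, for $k=K,K-1,\dots,1$ in turn,
$$v_k=\begin{cases}E(\sigma)\text{ for a child $\sigma$ of $\beta_0$ of length $k$},&k\in I,\\ 1.05\,\Lambda2^{-k},&k=6\text{ and }c=7/8,\\ 0.95\,\Lambda2^{-k},&\text{otherwise.}\end{cases}$$

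**Lemma 7.** *Uniformly over palindromes $\sigma$ of length $k\le K$, we have $E(\sigma)\ge(1-o(1))\Lambda2^{-k}$. If $k\ge6$, then also $E(\sigma)\le(1+o(1))\Lambda2^{-k}$.*

*Proof:* For each $\ell\in(L-L/m,L]$, take the descendants of $\sigma$ of length $\ell$ that have no ancestor longer than $\ell/2$. Together they form a code. By Lemma 3(b) there are $(1-o(1))2^{\lceil\ell/2\rceil-k}$ of length $\ell$. These lengths account for all but a fraction $o(1)$ of $\Lambda$, which proves the lower bound.

For the upper bound, let $H(\tau)$ be the sum of $q_{|w|}$ as $w$ ranges over $\tau$ and its descendants. By Lemma 2,
$$H(\tau)=\Lambda2^{-|\tau|}+O(L^3).$$
For $|\tau|\le K$ the relative error is $2^{-\Omega(L)}$. Suppose that $\theta\ge1$ and $v_\ell\le\theta\Lambda2^{-\ell}$ for $k<\ell\le K$. Then a descendant $\tau$ of $\sigma$ satisfies
$$v_{|\tau|}\le\begin{cases}\theta(1+2^{-\Omega(L)})H(\tau),&|\tau|\le K,\\ H(\tau)+O(L^3),&K<|\tau|<J,\\ H(\tau),&|\tau|\ge J.\end{cases}$$
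Over any code of descendants of $\sigma$, the values $H(\tau)$ sum to at most $H(\sigma)$. Only $O(L+2^{J/2-k})$ descendants are shorter than $J$, so the additive errors total $2^{-\Omega(L)}\Lambda2^{-k}$. Hence
$$E(\sigma)\le\theta(1+\eta)\Lambda2^{-k},$$
where $\eta=2^{-\Omega(L)}$ does not depend on $\sigma$ or $\theta$. Downward induction from $k=K$ and $\theta=1$ now gives $E(\sigma)\le(1+\eta)^L\Lambda2^{-k}$ for all $k\ge6$. ∎

For large $L$ it follows that $0.95\le v_k/(\Lambda2^{-k})\le1.05$ for $k\le K+2$. Since $2.5\cdot0.95>2\cdot1.05$, condition (5) holds for $\ell\le K+1$. For $K+2\le\ell\le L$ it holds because (7) is a maximum of convex functions, and one attaining the maximum is strictly convex at $\ell$. Thus Lemma 5 applies to these weights.

*Step 3: the ties.*

**Lemma 8.** *Every word $\sigma$ in a class has $E(\sigma)=v_{|\sigma|}$. If $|\sigma|\in I'$, then also $v_{|\tau|}\ge E(\tau)$ for every child $\tau$ of $\sigma$.*

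*Proof:* For children of $\beta_0$, the first claim is the definition of $v$.

Let $\sigma$ be a child of $\beta_r$, $r\in\{0,1,2\}$, of length $k\in I'$. Its descendants have length at least $2k-809>J$, so their weights are given by $q$. A child $\tau$ has one descendant of length $2|\tau|-k$. All its other descendants have length at least $2|\tau|-809>L$. Hence $E(\tau)=q_{2|\tau|-k}\le v_{|\tau|}$, which is the second claim.

By (8), $E(\sigma)$ is the total weight of the children of $\sigma$. Any other descendant $\tau$ has length at least $3k-1618>(L+k)/2$, and so has $q_{2|\tau|-k}=0$. Therefore
$$E(\sigma)=\sum_{\tau\text{ a descendant of }\sigma}\big(q_{|\tau|}-q_{2|\tau|-k}\big).$$
By Lemma 2, the terms with $|\tau|\ge2k$ contribute an amount independent of $r$. The remaining terms contribute
$$\sum_{b\in B(\sigma)}(q_{2k-b}-q_{3k-2b}).$$
Since $2k<L$ and $|3k-L|>2000$, the summand is a single polynomial of degree at most two on $1\le b\le809$. By (6) the sum is independent of $r$. Thus $E(\sigma)=v_k$.

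Finally, let $\sigma$ be a child of $\rho_i$ of length $j\in J_i$. As $2j>L$, its descendants of positive weight are among those of lengths $2j-b$ with $b\in Z_i$. These lengths exceed $J$. No one of these words is an ancestor of another. Otherwise $\sigma$ would have a period smaller than $|\rho_i|$, whereas its least period is $j-|\rho_i|>|\rho_i|$. Hence $E(\sigma)=f_i(j)$.

We have $L-2j+|\rho_i|\ge2W/m-\delta_i=\Omega(L)$, so $f_i(j)=\Omega(L^3/\delta_i)$. In (7), the functions $f_{i'}$ with $i'>i$ vanish at $j$, and every other competitor is $o(L^3/\delta_i)$. So $v_j=f_i(j)$ for large $L$. ∎

*Step 4: the codes.* Let $F$ be the union of the classes, and let
$$\mathcal P=\{\text{palindromes }w:\ |w|\le L,\ v_{|w|}\ge E(w)\}.$$
For $X\subseteq F$, let $A_X$ consist of the words of $\mathcal P\setminus X$ that have no ancestor in $\mathcal P\setminus X$. Words in $\mathcal P\setminus X$ satisfy $v_{|w|}\ge E(w)$. By Lemma 8, all other palindromes satisfy $v_{|w|}\le E(w)$. Downward induction in (8) shows that every $A_X$ is a code of maximum weight.

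By Lemma 7, a word of length $k\le K$ with $k\notin I$ lies in $\mathcal P$ exactly when $k=6$ and $c=7/8$. So no ancestor of a word of $F$ lies in $\mathcal P$, and $F\subseteq A_\emptyset$. Thus $A_X$ arises from $A_\emptyset$ by replacing each $\sigma\in X$ with its prefix-minimal descendants in $\mathcal P$.

One such replacement changes $(n_1,\dots,n_{L-1})$ by a vector that depends only on the class of $\sigma$, by Lemma 2(b). We claim that these vectors, one for each class, are linearly independent.

For a child $\sigma$ of $\beta_0$ or of some $\rho_i$, the first nonzero coordinate is $|\sigma|\le J$. For a child of $\beta_1$ or $\beta_2$ of length $k$, subtract the vector of the children of $\beta_0$ of length $k$. By Lemma 8, both words are replaced by their children of length at most $L$. The shortest of these has length $2k-798$, $2k-806$ or $2k-809$, according as the parent is $\beta_0$, $\beta_1$ or $\beta_2$. So the difference has its first nonzero coordinate at $2k-806$ or $2k-809$, respectively. These numbers exceed $J$ and have opposite parities. All the leading coordinates are therefore distinct, which proves the claim.

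Consequently the vector $(n_1,\dots,n_{L-1})$ of $A_X$ determines how many words $X$ contains from each class.

*Step 5: the number of codewords.* By Lemmas 2 and 3(b), the fraction of palindromes of length $\ell\in(3L/4,L]$ with an ancestor of length at least $L/m$ is at most
$$\sum_{k\ge L/m}2^{\lceil k/2\rceil-k}+O(2^{-\ell/4})=o(1).$$
Each of the others has no descendant of length at most $L$, and so lies in $\mathcal P\setminus F$. It belongs to $A_X$ unless $c=7/8$ and it has an ancestor of length six. Exactly one eighth of the palindromes of length $\ell$ have such an ancestor.

Let $\Pi_\ell$ be the number of palindromes of length at most $\ell$. Uniformly in $X$, the code $A_X$ then has $(c+o(1))\Pi_L$ words, of which $(c+o(1))\Pi_{L-1}$ are shorter than $L$. Given a large $n$, choose $L$ and $c$ so that
$$1.01\,c\,\Pi_{L-1}\le n\le0.99\,c\,\Pi_L .$$
This can be done with $c=1$ unless $0.99\,\Pi_\ell<n<1.01\,\Pi_\ell$ for some $\ell$. In that case $c=7/8$ and $L=\ell+1$ work, because $\Pi_{\ell+1}\ge\frac43\Pi_\ell$. In both cases $L=2N+O(1)$.

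Delete words of length $L$ from $A_X$ until $n$ words remain. This changes neither the weight nor $(n_1,\dots,n_{L-1})$. By Lemma 5, each resulting length sequence is counted by $u_n$.

*Step 6: the count.* By Steps 4 and 5, $u_n$ is at least the product of the sizes of the classes. Hence, for an absolute constant $C_0$,
$$\begin{aligned}\log u_n&\ge\sum_{k\in I}\frac k2+\sum_{k\in I'}k+\sum_{i=1}^m\sum_{j\in J_i}\Big(L-\frac{3j}2-2W\Big)-O(L)\\ &\ge\Big(\int_0^{1/2}\frac x2\,dx+\int_{2/7}^{1/2}x\,dx+\int_{1/2}^{4/7}\Big(1-\frac{3x}2\Big)dx-\frac{C_0}m-o(1)\Big)L^2 .\end{aligned}$$
The integrals sum to $(49+66+11)/784=9/56$. Since $L=2N+O(1)$ and $m$ is arbitrary, the theorem follows. ∎

## 4. Two Questions on the Search for Optimal Symmetric Fix-Free Codes

Both questions concern the effect of replacing a word by its children. We measure this effect by
$$G_\lambda(\sigma)=\sum_{\tau\in\mathcal N(\sigma)}(\lambda-|\tau|)^+-(\lambda-|\sigma|)^+ .$$
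Let $T$ be a finite set of palindromes that is closed under taking ancestors. Write $\partial T$ for the set of palindromes outside $T$ all of whose ancestors lie in $T$. This set satisfies the prefix condition, and
$$\Phi_{\partial T}(\lambda)=2(\lambda-1)^++\sum_{\sigma\in T}G_\lambda(\sigma). \tag{9}$$
Every code $C$ is contained in $\partial T(C)$.

The searches in [6], [7] list dominant sequences, and [8] leaves open whether all of these are optimal.

**Theorem 9.** *For every sufficiently large $n$ there is a dominant code with $n$ codewords that is optimal for no source.*

*Proof:* For $(a,b)\in\{(8,31),(10,30),(13,29)\}$ let $\omega_b=\alpha_a1^{b-2a}\alpha_a$. This is a child of $\alpha_a$ of length $b$. Put
$$T_0=\{1,\alpha_8,\alpha_{10},\alpha_{13},\omega_{29},\omega_{30},\omega_{31}\}.$$
Let $j=\lfloor0.8N\rfloor$, let $\sigma$ be a child of $\omega_{30}$ of length $j$, and let $C$ consist of $n$ shortest words of $\partial(T_0\cup\{\sigma\})$. Lemma 3(c) shows that $\sigma$ exists. Applied to $\alpha_8$, it also shows that the maximum length of $C$ is $L=2N+O(1)$. The code $C$ satisfies (T1), and $T(C)=T_0\cup\{\sigma\}$.

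We use the following consequence of Lemma 2 several times.

**(∗)** Suppose a palindrome has length $k\ge j$ and its parent has length at most 31. Then its children have length at least $2k-31$, and its other descendants have length at least $3k-62>L$.

*The code $C$ is not optimal.* Let a source give probabilities $P$ and $Q$ to the children of $\sigma$ of lengths $2j-30$ and $2j-10$. Take a child $\sigma'$ of $\omega_{31}$ of length $j$; it is a codeword. Replace $\sigma'$ by $\sigma$, and replace the children of $\sigma$ in $C$ by children of $\sigma'$. By (∗) and Lemma 2 we can preserve all lengths, except that $2j-30$ and $2j-10$ become $2j-31$ and $2j-8$. The expected length changes by $-P+2Q$.

If we use $\omega_{29}$ instead, these two lengths become $2j-29$ and $2j-13$, and the change is $P-3Q$. The two changes sum to $-Q<0$, so one of the new codes is better than $C$.

*The code $C$ is dominant.* Let $C'$ have $n$ words and satisfy $\Phi_{C'}\ge\Phi_C$. We must prove equality. Shortening a codeword only increases $\Phi_{C'}$, so we may assume that $C'$ is tight.

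We first show that $C$ and $C'$ have equally many words of each length up to 54. The Kraft sum of a code satisfies
$$\kappa(C)=\sum_{w\in C}2^{-|w|}=\sum_\lambda2^{-\lambda-1}\Phi_C(\lambda).$$
A discrepancy at a length up to 54 would therefore give $\kappa(C')\ge\kappa(C)+2^{-56}$. Palindromes longer than $\ell/2$ contribute $O(2^{-\ell/4})$ to a Kraft sum. So by (1), for $\ell<L$ the code $C$ has $2^{\lceil\ell/2\rceil}(1-\kappa(C))+O(2^{\ell/4})$ words of length $\ell$. The same expression with $\kappa(C')$ is an upper bound for $C'$. With
$$\Lambda'=\sum_{\ell<L}(L-\ell)2^{\lceil\ell/2\rceil}=\Theta(n),$$
we would obtain $\Phi_{C'}(L)-\Phi_C(L)\le-2^{-56}\Lambda'+O(\sqrt n)<0$, a contradiction.

Let $T'=T(C')$. By (T1), the sets $\partial T'$ and $\partial T_0$ have equally many words of each length up to 54. We compare them one length at a time, complementing $C'$ if necessary. The words of $T'$ of length at most 28 must be $1,\alpha_8,\alpha_{10},\alpha_{13}$. There must be exactly one word of each length $b\in\{29,30,31\}$. The children of these three words have length at least 45, so $T'$ has no words of lengths 32 to 44.

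The longer words of $T'$ have no children of length at most 54, since $2\cdot45-31>54$. In $T_0$, the three words $\omega_b$ supply children of lengths 45, 50 and 54, so their counterparts in $T'$ must do the same. A word of length $b\in\{29,30,31\}$ has no child of length at most 54 if its parent is $1$. If its parent is $\alpha_a$ with $a\in\{8,10,13\}$, it has exactly one, of length $2b-a$. Length 45 forces $(a,b)=(13,29)$, length 54 forces $(8,31)$, and then length 50 forces $(10,30)$.

Thus $T'$ contains a set $T_0'$ of seven words with the same lengths and the same sets $B(\cdot)$ as the words of $T_0$. Put $Y=T'\setminus T_0'$. By (9) and Lemma 2(b),
$$0\le\Phi_{C'}(\lambda)-\Phi_C(\lambda)\le\sum_{\tau\in Y}G_\lambda(\tau)-G_\lambda(\sigma)\qquad(\lambda\le L). \tag{10}$$
If a shortest word of $Y$ had length $k<j$, then (10) would fail at $\lambda=k+1$. So every word of $Y$ is, or descends from, a word to which (∗) applies. At $\lambda=2j-31$, inequality (10) now gives
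$$\sum_{\tau\in Y}(2j-31-|\tau|)^+\le j-31\le0.8N .$$
By (∗), a word of $Y$ with a child shorter than $L$ has its parent in $T_0'$ and has length at most $N+O(1)$. It contributes at least $0.6N-O(1)$ to this sum, so there is at most one such word $\sigma'$. All other words of $Y$ have $G_\lambda\le0$ for $\lambda\le L$.

By Lemma 2, $G_L(\sigma)=\Lambda'2^{-j}+O(L^2)=\Theta(n^{0.2})$. So $\sigma'$ exists, and $G_\lambda(\sigma')\ge G_\lambda(\sigma)$ for all $\lambda\le L$. Since $G_L(\sigma')=\Lambda'2^{-|\sigma'|}+O(L^2)$, we must have $|\sigma'|=j$. The last inequality then reads
$$\sum_{b\in B(\sigma')}(\lambda-2j+b)^+\ge\sum_{b\in\{1,10,30\}}(\lambda-2j+b)^+ .$$
Taking $\lambda=2j-29$ shows that $B(\sigma')$ is $\{1,10,30\}$ or $\{1,8,31\}$. Taking $\lambda=2j$ excludes the latter.

By (10), $\Phi_{C'}(\lambda)=\Phi_C(\lambda)$ for $\lambda\le L$, so the two codes have equally many words of each length below $L$. The remaining words of $C$ have length $L$, and those of $C'$ have length at least $L$. Domination forces the length sequences to agree. ∎

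We turn to the conjecture. The theorem of Fine and Wilf [12] states that a word with periods $p$ and $p'$ and length at least $p+p'-\gcd(p,p')$ also has period $\gcd(p,p')$.

**Lemma 10.** *If some descendant of a palindrome $\pi$ has two children of length at most $\lambda$, then $G_\lambda(\pi)>0$.*

*Proof:* Let $\tau$ be a palindrome with parent $\mu$. Its least period is $p=|\tau|-|\mu|$, and its shortest child $\tau_1$ has length $|\tau|+p$ and period $p$. Any other child $\tau_2$ has length $|\tau|+p'$ and period $p'$ for some $p'>p$.

If $p+p'\le|\tau|+1$, the theorem of Fine and Wilf applied to $\tau$ shows that $p$ divides $p'$. Then $\tau_2$ has period $p$ and begins with $\tau_1$, which is impossible for two children of $\tau$. Hence
$$|\tau_2|\ge|\tau|+|\mu|+2. \tag{11}$$

Let $|\pi|=k$, and let $\pi_1$ be a shortest child of $\pi$, of length $k+g$. By (11), a descendant of $\pi$ has at most one child shorter than $2k+g+2$. The hypothesis therefore gives $\lambda\ge2k+g+2$.

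The palindromes $\pi0\pi$ and $\pi1\pi$ cannot both begin with $\pi_1$. If they did, their longest common ancestor would be a descendant of $\pi$ with two children of length at most $2k+1$. So $\pi$ has a second child of length at most $2k+1$, and
$$G_\lambda(\pi)\ge(\lambda-k-g)+(\lambda-2k-1)-(\lambda-k)=\lambda-2k-g-1>0. \qquad ∎$$

We recall the notation of [8]. The set $\mathbb S_n$ consists of the codes with $n$ words, each of length at most $n$, that do not contain the word $1$. The root code is $R_n=\{0,\alpha_2,\dots,\alpha_n\}$. For $S,S'\in\mathbb S_n$ and $\pi\in S$, we write $S\overset\pi\Rightarrow S'$ if $S'$ consists of $n$ shortest words of
$$(S\setminus\{\pi\})\cup\{\tau\in\mathcal N(\pi):|\tau|\le n\}.$$
A *transformation* is a sequence of such steps. Let $\|S\|$ denote the sum of the codeword lengths of $S$.

**Theorem 11.** *Let $S\overset\pi\Rightarrow S'$, and let $C$ be a dominant code with $n$ words. Suppose that every word of $C$ has a prefix in $S'$ and that some word of $C$ begins with $\pi$. Then $\|S'\|<\|S\|$.*

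*Proof:* Suppose that $\|S'\|\ge\|S\|$. Let $\lambda$ be the maximum length in $S'$, and put $D'=S'\setminus S$ and $D=S\setminus(S'\cup\{\pi\})$. Then $|D'|=|D|+1$. The words of $D$ have length at least $\lambda$, and $D'$ contains every child of $\pi$ shorter than $\lambda$. Our assumption becomes
$$\sum_{\tau\in D'}(\lambda-|\tau|)+\sum_{w\in D}(|w|-\lambda)\le\lambda-|\pi|, \tag{12}$$
where every summand is nonnegative. In particular $G_\lambda(\pi)\le0$.

No word of $C$ is longer than $\lambda$. Indeed, if every word of $S'$ is a prefix of a word of $C$, then dominance gives $C=S'$. Otherwise some word of $S'$ can be added to $C$, and the claim follows from tightness.

No word of $D'$ is an ancestor of a word of $C$. If one were, then by (T2) it would be an ancestor of two. Their longest common ancestor would have two children of length at most $\lambda$, contrary to Lemma 10. So the words of $C$ that begin with $\pi$ form a subset $D''\subseteq D'$ of some size $t\ge1$.

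We finish with an exchange like the one in [8, Theorem 15]. Replace $D''$ by a set $D^*$ consisting of $\pi$ and any $t-1$ words of $D$. The other words of $C$ have prefixes in $S\cap S'$, so the result is a code. If $\nu\le\lambda$ and $\Phi_{D''}(\nu)>0$, then (12) gives
$$\Phi_{D''}(\nu)\le\Phi_{D''}(\lambda)-(\lambda-\nu)\le\nu-|\pi|\le\Phi_{D^*}(\nu).$$
If $\nu>\lambda$, then (12) gives
$$\Phi_{D''}(\nu)=\sum_{\tau\in D''}(\nu-|\tau|)\le\sum_{w\in D^*}(\nu-|w|)\le\Phi_{D^*}(\nu).$$
Thus $\Phi_{D''}\le\Phi_{D^*}$ everywhere, with strict inequality at $\nu=|\pi|+1$. This contradicts the dominance of $C$. ∎

As in [8], let $\mathbb O_n$ be the set of optimal codes in $\mathbb S_n$, with dominated codes discarded. Every $C\in\mathbb O_n$ can be reached from $R_n$ by a transformation [8, Theorem 5]. In a shortest such transformation, every replaced word is a prefix of a word of $C$ [8, Lemma 7]. The next result proves Conjecture 18 of [8], special cases of which are Theorems 15 and 20 there.

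**Corollary 12.** *Suppose that $S\overset\pi\Rightarrow S'$ and $\|S'\|\ge\|S\|$. Then $S'\notin\mathbb O_n$, and $S'$ lies on no shortest transformation from $R_n$ to a code in $\mathbb O_n$. If the complement $\overline\pi$ lies in $S$ and $S\overset{\overline\pi}\Rightarrow S''$, the same conclusions hold for $S''$.*

*Proof:* The code $S'$ contains a child of $\pi$, so Theorem 11 with $C=S'$ shows that $S'\notin\mathbb O_n$.

Since $\pi\ne1$, this child is not in $R_n$, and it can enter a code only when $\pi$ is replaced. Suppose a shortest transformation from $R_n$ to $C\in\mathbb O_n$ passes through $S'$. Then $\pi$ is one of its replaced words, and so is a prefix of a word of $C$. Every word of $C$ has a prefix in $S'$, and Theorem 11 gives a contradiction.

The children of $\pi$ and of $\overline\pi$ have the same lengths. Hence $\|S''\|=\|S'\|\ge\|S\|$, and the same argument applies to $S''$. ∎

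## Appendix

Here codewords need not be palindromes. We show that the fix-free condition alone does not lead to a short list of optimal codes. The infinite codes used below were suggested by the classical description of maximal bifix codes by their kernels [13, Chapter 6], although the proof does not need that theory.

**Proposition 13.** *For $n\ge25$, a table containing an optimal binary fix-free code for every source on $n$ symbols has at least $2^{\lfloor n/5\rfloor-5}$ different length sequences.*

*Proof:* Let $r=\lfloor n/5\rfloor-1$ and $U\subseteq\{1,\dots,r-4\}$, and let $x,y$ range over $\{0,1\}$. Form blocks of words as follows.

- Block $0$ consists of $00$ and the words $x11y$.
- For $j\in U$, block $j$ consists of $10^j1$ and the words $x10^j1y$.
- For every other $j\ge1$, block $j$ consists of the words $x10^j1$ and $10^j1y$.

Their union comes from the prefix code $\{00\}\cup\{x10^j1:j\ge0\}\cup\{10^j1:j\ge1\}$ by splitting some words into their two one-letter extensions. It is therefore a prefix code with Kraft sum one. It is closed under reversal, so it is fix-free.

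Keep the first $n$ words in order of blocks, and let their lengths be $l_1,\dots,l_n$. Blocks $0,\dots,r$ are kept entirely, and block $j\ge1$ has Kraft sum $2^{-j-1}$. Hence $\varepsilon=1-\sum_i2^{-l_i}\le2^{-r-1}$.

Take the source with probabilities proportional to $2^{-l_i}$, and let an optimal fix-free code assign the lengths $l_i+z_i$. Optimality and the Kraft inequality give
$$\sum_i2^{-l_i}z_i\le0,\qquad\sum_i2^{-l_i}(2^{-z_i}-1)\le\varepsilon .$$
Since $2^{-z}-1+3z/4\ge1/4$ for every nonzero integer $z$, we obtain
$$\sum_{z_i\ne0}2^{-l_i}\le4\varepsilon,\qquad\text{and then}\qquad\sum_{z_i\ne0}2^{-l_i-z_i}\le5\varepsilon<2^{2-r}.$$
So every optimal code for this source has the same number of words of each length up to $r-2$ as the code we constructed. These numbers determine $U$, because the membership of $j$ first affects length $j+2$. The $2^{r-4}$ choices of $U$ therefore require different length sequences. ∎

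## References

[1] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, 1948.

[2] Y. Takishima, M. Wada and H. Murakami, "Reversible variable length codes," *IEEE Trans. Commun.*, vol. 43, pp. 158–162, 1995.

[3] R. Bauer and J. Hagenauer, "Iterative source/channel-decoding using reversible variable length codes," in *Proc. Data Compression Conf.*, 2000.

[4] C.-W. Tsai and J.-L. Wu, "Modified symmetrical reversible variable-length code and its theoretical bounds," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[5] Y.-M. Huang, T.-Y. Wu and Y. S. Han, "An A\*-based algorithm for constructing reversible variable length codes with minimum average codeword length," *IEEE Trans. Commun.*, vol. 58, 2010.

[6] N. Abedini, S. P. Khatri and S. A. Savari, "A SAT-based scheme to determine optimal fix-free codes," in *Proc. Data Compression Conf.*, 2010.

[7] S. A. Savari, S. M. H. Tabatabaei Yazdi, N. Abedini and S. P. Khatri, "On optimal and achievable fix-free codes," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

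[8] S. M. H. Tabatabaei Yazdi and S. A. Savari, "On the relationships among optimal symmetric fix-free codes," arXiv:1211.2723, 2012.

[9] D. S. Parker and P. Ram, "The construction of Huffman codes is a submodular ('convex') optimization problem over a lattice of binary trees," *SIAM J. Comput.*, vol. 28, 1999.

[10] C. Elsholtz, C. Heuberger and H. Prodinger, "The number of Huffman codes, compact trees, and sums of unit fractions," *IEEE Trans. Inf. Theory*, vol. 59, 2013; arXiv:1108.5964.

[11] L. J. Guibas and A. M. Odlyzko, "Periods in strings," *J. Combin. Theory Ser. A*, vol. 30, pp. 19–42, 1981.

[12] N. J. Fine and H. S. Wilf, "Uniqueness theorems for periodic functions," *Proc. Amer. Math. Soc.*, vol. 16, pp. 109–114, 1965.

[13] J. Berstel, D. Perrin and C. Reutenauer, *Codes and Automata*. Cambridge University Press, 2010.
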